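\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ff}{\mathbf{f}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title[Controllability on asymmetric discs]{Controllability of Fluids by Seven Modes on Asymmetric Flat Analytic Discs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Agrachev and Sarychev concerns the Navier--Stokes system under the Lions boundary condition on a generic flat disc with analytic boundary. It asserts that forcing eight eigenfunctions of the Laplacian gives controllability in finite-dimensional projections and $L_2$-approximate controllability. We give a direct proof, which needs no model domain and no perturbation theory. It shows that seven suitably chosen eigenfunctions suffice, for any viscosity $\nu\ge0$, on every such disc without nontrivial isometries. We also recover their theorem for the round sphere.
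\end{abstract}
\maketitle

\section{Introduction}

Consider the two-dimensional Navier--Stokes (NS) system
\[
\partial_tu+\nabla_uu+\operatorname{grad}p=\nu\Delta u+\sum_{i=1}^rv_i(t)F^i(x),\qquad \operatorname{div}u=0,
\]
with finitely many scalar controls $v_i$. The Euler case $\nu=0$ is allowed. The vorticities of the fields $F^i$ must be \emph{modes}, that is, eigenfunctions of the Laplacian. The domain is a flat disc with analytic boundary, for example a bounded simply connected analytic domain in the plane. The boundary condition is that of Lions.

Agrachev and Sarychev settled this control problem on the torus \cite{AS05,AS06}, and Rodrigues settled it on a rectangle \cite{Ro}. In both cases the brackets of modes can be computed. The main new statement of \cite{AS}, Theorem~10.1, goes beyond explicit examples: for a residual set of flat analytic discs, eight modes give controllability in finite-dimensional projections and $L_2$-approximate controllability.

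The proof sketched there starts from Rodrigues's computation. It rounds the corners of the rectangle, follows the eigenfunctions along analytic deformations of the metric, and intersects countably many open dense sets. It then applies a controllability criterion whose analytic part is taken from earlier papers. The determinants used in that sketch show that the span of the brackets projects onto the span of any finitely many modes. This is weaker than the density which the criterion requires: the hyperplane orthogonal to a function with infinitely many nonzero Fourier coefficients has the same property. We know of no complete proof of the theorem in the literature.

We use none of these steps and stay on the given domain. Genericity is replaced by one hypothesis, the absence of nontrivial isometries, and seven modes suffice (Theorem~\ref{main}). The key observation is that a projection which nearly commutes with enough vector fields acts on fast waves as multiplication by a number, and this number must be $0$ or $1$. Five modes supply the vector fields (Section~\ref{five}). Two more modes force the value $1$ (Section~\ref{waves}). The waves then produce all forces of zero mean in a small disc, and transport does the rest (Section~\ref{generic}).

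The control theory we need is proved in Section~\ref{ext} from one energy estimate. It also gives the criterion of \cite{AS} and their theorem on the sphere (Section~\ref{sphere}). Apart from textbook analysis, we quote only the well-posedness of the equations, the analyticity of modes up to the boundary, and one fact on semianalytic sets.

Several ideas are borrowed. Lie extensions along steady motions come from \cite{AS}. Working with the largest subspace of a cone of directions follows Shirikyan \cite{Sh1}, and the topological passage to projections follows \cite{AS05,Sh2}. Small-time scaling, uniform on compact sets, is the method of Glatt-Holtz, Herzog and Mattingly \cite{GHM}. Section~\ref{waves} is modelled on Beals's description of pseudodifferential operators by commutators \cite{Be}. Producing a mean force by fast waves is familiar from convex integration \cite{DS}. Carrying the fluid through a small region by flows irrotational outside it is Coron's idea \cite{Co}.

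The closest recent work is by Buffe, Duca and Parada \cite{BDP}, who also saturate first in a small disc and then use Coron's method. They work on tori, with specially designed compactly supported forces. Zhao \cite{Zh} constructs localized forces in bounded domains to prove mixing for the stochastic system. The forces in these papers are not modes.

\section{NS/Euler system on a flat disc. Definitions}\label{defs}

\subsection{Vorticity equation}

A \emph{flat analytic disc} $\overline M$ is the closed unit disc with a metric $e^{a}|dz|^2$, where $a$ is harmonic near the closed disc. By the Riemann mapping theorem this is the class considered in \cite[Section~10]{AS}. We write $M$ for the interior. A locally isometric map of $\overline M$ to the plane gives functions $x_1,x_2$ on $\overline M$, which are Euclidean coordinates near each point. We call $M$ \emph{asymmetric} if its only isometry is the identity.

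Let $\Delta^{-1}$ be the inverse of the Dirichlet Laplacian, and put
\begin{gather*}
X_ab=\{a,b\}=\partial_1a\,\partial_2b-\partial_2a\,\partial_1b,\\
Q(w)=\{\Delta^{-1}w,w\},\qquad B(a,b)=\{\Delta^{-1}a,b\}+\{\Delta^{-1}b,a\}.
\end{gather*}
Under the Lions condition the vorticity $w$ satisfies
\begin{equation}\label{ns}
\dot w=Q(w)+\nu\Delta w+f(t),\qquad w|_{\partial M}=0,\qquad f(t)\in\spn\{f_1,\dots,f_r\}.
\end{equation}
The $f_i$ are modes: $\Delta f_i=-\lambda_if_i$ and $f_i|_{\partial M}=0$. Hence $Q(f_i)=0$. Modes extend analytically across $\partial M$ \cite{MN}.

We write $\|\cdot\|$ for the norm of $L_2=L_2(M)$, and $\V$ for the space of smooth functions on $\overline M$ vanishing on $\partial M$. It is closed under $Q$ and $B$. For $a\in\V$ the field $X_a$ is divergence free and tangent to $\partial M$, so it generates a unitary group on $L_2$. The operator $B(a,\cdot)$ differs from $X_{\Delta^{-1}a}$ by an operator bounded on every Sobolev space $H^m$, $m\ge0$. It therefore generates a group $e^{tB(a,\cdot)}$ on $L_2$, and the orbits of elements of $\V$ are smooth curves in $\V$.

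The state space is $H=H^2\cap H^1_0$, and piecewise constant controls will suffice. For such controls, data in $H$ and $\nu\ge0$, equation \eqref{ns} has a unique global solution, bounded in $H$ on finite time intervals. This is the classical two-dimensional theory; see \cite[Ch.~1]{Li} and \cite[Ch.~17]{Ta}. Denote the end-point map by $\mathcal E_\tau(w_0,f)=w(\tau)$.

Let $z(t)$ be bounded in $H$ and Lipschitz in $L_2$, and put $\rho=\dot z-Q(z)-\nu\Delta z-f$. The difference $e=w-z$ satisfies
\[
\dot e=\{\Delta^{-1}w,e\}+\{\Delta^{-1}e,z\}+\nu\Delta e-\rho .
\]
The first term is orthogonal to $e$. The second has norm at most $\|\nabla\Delta^{-1}e\|_{L_4}\|\nabla z\|_{L_4}\le C\|e\|\,\|z\|_{H^2}$. Thus
\begin{equation}\label{energy}
\|e(\tau)\|\le\Bigl(\|e(0)\|+\int_0^\tau\|\rho\|\,dt\Bigr)\exp\Bigl(C\int_0^\tau\|z\|_{H^2}\,dt\Bigr).
\end{equation}
Taking another solution for $z$ shows that $\mathcal E_\tau$ is continuous when states carry the $L_2$ norm and controls the uniform norm.

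\subsection{Notions of controllability}

\begin{definition}
The system is time-$T$ \emph{$L_2$-approximately controllable} if the image of $\mathcal E_T(w_0,\cdot)$ is dense in $L_2$ for each $w_0\in H$.

It is time-$T$ \emph{solidly controllable in finite-dimensional projections} if the following holds. Let $w_0\in H$, let $\Pi$ be the orthogonal projection onto a finite-dimensional space $\mathcal L\subset L_2$, and let $R>0$. Then there is a compact set of controls such that the image of every continuous map from this set to $\mathcal L$, uniformly close enough to $\Pi\mathcal E_T(w_0,\cdot)$, contains the ball of radius $R$. $\Box$
\end{definition}

The second property implies that $\Pi\mathcal E_T(w_0,\cdot)$ is onto $\mathcal L$, which is controllability in projection.

\section{Lie extensions in small time}\label{ext}

\subsection{Compatible directions}

\begin{definition}[realizable maps]
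Let $S$ be a bounded operator on $L_2$ and let $v\in L_2$. The family $\Phi_\theta(w)=Sw+\theta v$, $\theta\in[0,1]$, is \emph{realizable} if for every $\eps>0$ and every $L_2$-compact set $\mathcal K\subset H$ there are $\tau\in(0,\eps)$ and controls $f_\theta$, continuous in $\theta$, with
\[
\|\mathcal E_\tau(w,f_\theta)-\Phi_\theta(w)\|<\eps\qquad(w\in\mathcal K,\ \theta\in[0,1]).
\]
Let $\CC$ be the set of $v$ for which $w+\theta v$ is realizable. The elements of $E=\CC\cap(-\CC)$ are the \emph{compatible directions}. $\Box$
\end{definition}

Realizable families can be performed in succession, with equal or independent parameters. Indeed, the states reached in one step form an $L_2$-compact subset of $H$, for which we choose the next control. Hence $\CC$ is a closed convex cone and $E$ is a closed subspace of $L_2$.

A \emph{broken curve} is a piecewise smooth curve $z$ in $\V$ with finitely many jumps $g_j$, which may also occur at its ends. Its \emph{defect} is
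\[
\int\|\dot z-Q(z)-\nu\Delta z\|\,dt+\sum_j\dist(g_j,E).
\]

\begin{lem}\label{track}
For each $n\in\mathbb N$, $b\in\V$ and $\theta\in[0,1]$ let $z$ be a broken curve starting at $b$, defined on $[0,\tau_n]$, where $\tau_n\to0$. Let its jump times depend only on $n$, and let each jump have the form $g$ or $\sqrt\theta\,g$ with $g$ independent of $b,\theta$. Assume that for each $b$, uniformly in $\theta$ as $n\to\infty$, the end point tends to $\Phi_\theta(b)$, the defect tends to $0$, and $\limsup\int\|z\|_{H^2}dt\le C_0$, where $C_0$ is independent of $b$. Then $\Phi_\theta$ is realizable.
\end{lem}

\begin{proof}
Take a finite $\eps$-net for $\mathcal K$ in $\V$, and then take $n$ large. Use zero control along the smooth pieces. At each jump insert a very short control which performs the translation by the projection of that jump onto $E$. Choose it very accurate on the compact set of states that can occur at that moment. The resulting control does not depend on $b$ and is continuous in $\theta$. By \eqref{energy}, applied to each smooth piece, the final error is at most $C\eps$, with $C$ independent of $\eps$.
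\end{proof}

Below, $O(k^{-\infty})$ means $O(k^{-m})$ for every $m$, as $k\to\infty$.

\begin{proposition}[three extensions]\label{rules}
\

{\rm(i)} The controlled modes belong to $E$.

{\rm(ii)} Let $a_k,a'_k\in\V$ lie at distance $O(k^{-\infty})$ from $E$, and let each of their $C^m$ norms grow at most polynomially in $k$. If $Q(a_k)+Q(a'_k)\to v$ in $L_2$, then $v\in\CC$.

{\rm(iii)} If $a$, $Q(a)$ and $\Delta a$ belong to $E\cap\V$, then the group $e^{tB(a,\cdot)}$ preserves $E$.
\end{proposition}

\begin{proof}
(i) Use the control $\pm\theta f_i/\tau$ and apply \eqref{energy} to $z=b\pm t\theta f_i/\tau$, with $b$ in a finite net as above. Both $\|\rho\|$ and $\|z\|_{H^2}$ stay bounded as $\tau\to0$.

(ii) Jump from $b$ by $N\sqrt\theta\,a_k$, follow the curve
\[
z=N\sqrt\theta\,a_k+y,\qquad y=b+tN^2\theta\,Q(a_k),\qquad 0\le t\le N^{-2},
\]
and jump by $-N\sqrt\theta\,a_k$. This leads to $b+\theta Q(a_k)$. Repeat with $a'_k$. On the first piece
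\[
\dot z-Q(z)-\nu\Delta z=-N\sqrt\theta\,B(a_k,y)-Q(y)-\nu\Delta z,
\]
and similarly on the second. The norm of this expression and $\|z\|_{H^2}$ are at most $C(b)Nk^s$ for a fixed $s$. With $N=k^{s+1}$ their integrals tend to $0$, and Lemma~\ref{track} applies.

(iii) Write $S(t)=e^{tB(a,\cdot)}$, $g=n^2Q(a)+n\nu\Delta a$ and $t_j=jn^{-3}$. On $[0,1/n]$ take
\[
z=na+y,\qquad y=S(nt)b+(t-t_j)g\quad\text{for }t_j\le t<t_{j+1}.
\]
With the jumps $na$ at the start, $-n^{-3}g$ after each piece and $-na$ at the end, this curve leads from $b$ to $S(1)b$. All jumps lie in $E$, and
\[
\dot z-Q(z)-\nu\Delta z=-n(t-t_j)B(a,g)-Q(y)-\nu\Delta y
\]
is bounded as $n\to\infty$. Also $\int\|z\|_{H^2}dt\to\|a\|_{H^2}$. So $S(1)$ is realizable. Replacing $a$ by $ta$ gives the same for $S(t)$, $t\in\R$. Finally, $S(t)\bigl(S(-t)w+\theta v\bigr)=w+\theta S(t)v$, so $S(t)$ preserves $\CC$ and $E$.
\end{proof}

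\subsection{From compatible directions to controllability}

\begin{proposition}\label{crit}
If $E=L_2$, then for every $T>0$ the system is time-$T$ $L_2$-approximately controllable and solidly controllable in finite-dimensional projections.
\end{proposition}

\begin{proof}
Let $\bar w$ be the uncontrolled solution issued from $w_0$, and let $e_0,\dots,e_n\in L_2$. On the compact set $\bar w([0,T])$ perform in succession the translations by $e_0-\bar w(T),\theta_1e_1,\dots,\theta_ne_n$, in a small total time $\tau$. Start this control at time $T-\tau$. It depends continuously on $(\theta_j)\in[0,1]^n$, and the final state is as close to $e_0+\sum\theta_je_j$ as we wish, uniformly in $(\theta_j)$. This proves approximate controllability.

It also gives a continuous family of controls $f_q$, indexed by the closed ball of radius $R+1$ in $\mathcal L$, with $\|\Pi\mathcal E_T(w_0,f_q)-q\|<1/2$. Let $\Psi$ be continuous and within $1/2$ of $\Pi\mathcal E_T(w_0,\cdot)$ on this family. If $p\in\mathcal L$ and $\|p\|\le R$, the map $q\mapsto p+q-\Psi(f_q)$ sends the ball to itself. At a Brouwer fixed point, $\Psi(f_q)=p$.
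\end{proof}

\section{Five modes that single out a point}\label{five}

For $\ff=(f_1,\dots,f_5):M\to\R^5$ let $\pi_x$ be the orthogonal projection of $\R^5$ whose kernel is $d\ff_x(\R^2)$.

\begin{proposition}\label{geom}
Let $M$ be asymmetric. There are modes $f_1>0,f_2,\dots,f_5$, an open set $M'\subset M$ of full measure on which $d\ff$ has rank $2$, and a point $x_0\in M'$ with the following properties. After a rotation of the coordinates, for both $\sigma=\partial_1\ff$ and $\sigma=\partial_2\ff$:

{\rm(a)} the vectors $\partial_1\ff,\partial_2\ff,\partial_1\sigma,\partial_2\sigma$ are independent at $x_0$;

{\rm(b)} if $x^n\in M'$ and $\pi_{x^n}\sigma(x_0)\to0$, then $x^n\to x_0$.
\end{proposition}

\begin{proof}
At any point of $M$, the $N$-jets of modes span the space of all $N$-jets. This is because the expansion of a test function in modes converges in $C^\infty$.

\emph{Step 1: four modes leave finitely many coincidences.} Let $f_1>0$ be the first mode. Choose $f_2,f_3,f_4$ so that the four vectors $(\partial_1f_i,\partial_2f_i,\partial_1^2f_i,\partial_1\partial_2f_i)$ are independent at some point. Then the analytic map
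\[
s:M\times\R^2\to\R^4,\qquad s(x,v)=\bigl(df_i(x)v\bigr)_{i\le4},
\]
has nonzero Jacobian almost everywhere. Let $M'$ be the set where $s(x,\cdot)$ is injective. Let $Z$ be the closed cone of all limits of $s(x^n,v^n)$, where $x^n\in M'$ converges to a point of $\overline M\setminus M'$.

The cone $Z$ has measure zero. Indeed, a nonempty relatively compact semianalytic set $Y$ has a semianalytic frontier $\overline Y\setminus Y$ of smaller dimension (see \cite{DM}). We apply this to the four-dimensional set
\[
Y=\{(x,p):\ x\in M',\ p\in s(x,\R^2),\ |p|<1\}.
\]
It is semianalytic, being given by rank conditions on functions analytic near $\overline M$. The projection of its frontier to $\R^4$ contains $Z\cap\{|p|<1\}$.

By Sard's theorem there is $(x_0,v_0)\in M'\times(\R^2\setminus0)$ such that $s(x_0,v_0)$ and $s(x_0,v_0^\perp)$ are regular values outside $Z$. Here $\perp$ denotes rotation by $\pi/2$. Over a small neighbourhood of either value, the restriction of $s$ to $M'\times\R^2$ is proper and hence is a finite covering. So for $(x,v)$ near $(x_0,v_0)$ or $(x_0,v_0^\perp)$, the other solutions of $s(y,v')=s(x,v)$ with $y\in M'$ are given by finitely many analytic local diffeomorphisms $(x,v)\mapsto(y,v')$. Call them \emph{branches}, and define each on a product of small discs. On every branch $y\ne x$.

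\emph{Step 2: a branch imposes a differential equation.} Fix a branch. We claim that the modes $\phi$ satisfying
\begin{equation}\label{rel}
d\phi(x)v\equiv d\phi(y)v'
\end{equation}
all solve one equation $L\phi=0$ near $x_0$, where $L\ne0$ is a linear differential operator of order at most $3$ with analytic coefficients.

Regard $(x,v)$ as a function of $(y,v')$. Suppose first that $\dot x=\partial x/\partial v'_l\not\equiv0$ for some $l$. Differentiating \eqref{rel} twice in $v'_l$ gives
\[
d^3\phi(x)(v,\dot x,\dot x)+\text{terms of lower order}=0 .
\]
Express the coefficients through $(x,v)$ and fix a suitable $v$. This gives $L$.

Otherwise $y=\Phi(x)$ for a local diffeomorphism $\Phi$, and $v'$ is linear in $v$. Then \eqref{rel} reads $d(\phi\circ\Phi)=d\phi\,\Gamma(x)$ with an invertible matrix $\Gamma$. The equation $d(d\phi\,\Gamma)=0$ gives $L$, unless all its coefficients vanish. The coefficients of second order vanish only if $\Gamma=\gamma(x)I$. Those of first order then vanish only if $\gamma$ is constant.

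In this last case $\phi\circ\Phi=\gamma\phi+c_\phi$ with a constant $c_\phi$. Let $\Delta'$ be the pull-back of $\Delta$ by $\Phi$. From $\Delta\phi=-\lambda\phi$ we get $\gamma(\Delta'-\Delta)\phi=-\lambda c_\phi$. We take $L=\partial_1\circ(\Delta'-\Delta)$, and it remains to exclude $\Delta'=\Delta$.

If $\Delta'=\Delta$, then $\Phi$ is a local isometry and $c_\phi=0$. Since $f_1$ satisfies \eqref{rel}, we have $f_1\circ\Phi=\gamma f_1$. This identity persists when $\Phi$ is continued along a path in $M$, and it keeps the image of the path away from $\partial M$, where $f_1=0$. As $M$ is simply connected, $\Phi$ extends to all of $M$, and so does $\Phi^{-1}$. Thus $\Phi$ is a nontrivial isometry of $M$, contrary to the hypothesis.

\emph{Step 3: one more mode breaks all branches.} Take a point near $x_0$ at which none of the finitely many operators $L$ has zero principal symbol. In coordinates noncharacteristic for $L$, the $N$-jet of a solution there is determined by the derivatives $\partial_1^i\partial_2^j\phi$ with $i<3$, $j\le N$. So the $N$-jets of the solutions of all these equations span a space of dimension $O(N)$. The $N$-jets of modes span a space of dimension $(N+1)(N+2)/2$. Hence some mode $f_5$ violates \eqref{rel} on every branch.

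By analyticity we may move $(x_0,v_0)$ slightly so that $df_5(x_0)v\ne df_5(y)v'$ on every branch, for $v=v_0$ and $v=v_0^\perp$. Direct the coordinate axes along these two vectors. Property (a) holds because $(x_0,v)$ is a regular point of $s$. For (b), let $d\ff(x^n)v^n\to d\ff(x_0)v$. The first four components show that $(x^n,v^n)$ approaches the finite fibre of $s$ through $(x_0,v)$. The fifth excludes every point of this fibre except $(x_0,v)$.
\end{proof}

\section{Invariant subspaces and fast waves}\label{waves}

Fix the modes and coordinates of Proposition~\ref{geom}. A closed subspace $F\subset L_2$ is \emph{invariant} if it is preserved by the five groups $e^{tB(f_i,\cdot)}$. Subspaces and operators are complexified when necessary.

\begin{proposition}[dichotomy]\label{dich}
There is a disc $O$ centred at $x_0$ with the following property. Let $F$ be invariant and $j\in\{1,2\}$. Then the orthogonal projection $P$ onto one of the spaces $F$, $F^\perp$ satisfies
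\[
\|P(ue^{ikx_j})\|\le C_{u,m}k^{-m}\qquad\text{for all }u\in C_c^\infty(O),\ m\ge1,\ k\ge1 .
\]
The constants do not depend on $F$.
\end{proposition}

\begin{proof}
All constants below are independent of $F$ and of the real parameter $k\ge1$. Write $X_l=X_{f_l}$ and $X=(X_1,\dots,X_5)$. To begin with, let $P$ project onto $F$ and put $P'=1-P$.

\emph{Step 1: all iterated commutators of $P$ with the $X_l$ are bounded.} We have $-\lambda_lB(f_l,\cdot)=X_l+K_l$ with $K_l=\lambda_lX_l\Delta^{-1}$. Since $P'e^{t(X_l+K_l)}P=0$, Duhamel's formula gives $t^{-1}P'e^{tX_l}P\to-P'K_lP$ strongly as $t\to0$. Differentiating $[e^{tX_l},P]=P'e^{tX_l}P-(P'e^{-tX_l}P)^*$ weakly at $t=0$, we find that $P$ preserves the domain of the skew-adjoint operator $X_l$, and
\begin{equation}\label{comm}
[X_l,P]=-P'K_lP-PK_l^*P' .
\end{equation}

Next, $[X_l,\Delta^{-1}]=\Delta^{-1}[\Delta,X_l]\Delta^{-1}$, because $X_l$ preserves $\V$. Consider the algebra generated by the operators $D\Delta^{-1}$, where $D$ is a differential operator of order at most $2$, smooth on $\overline M$. It consists of bounded operators, contains the $K_l$, and is stable under commutation with the $X_l$. Our assertion now follows from \eqref{comm} and the Leibniz rule, by induction on the length of the commutator.

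\emph{Step 2: an identity for kernels.} Put $\sigma=Xx_j$, which equals $-\partial_2\ff$ or $\partial_1\ff$. Since $\pi_x\sigma(x)=0$, for $x,y$ near $x_0$ we can write
\[
\pi_x\sigma(y)=\Lambda(x,y)(y-x)
\]
with a smooth $5\times2$ matrix $\Lambda$. By Proposition~\ref{geom}(a), $\Lambda$ has a smooth left inverse on $\overline U\times\overline U$ for some disc $U\Subset M'$ centred at $x_0$. By (b) we can then choose concentric discs $O\Subset O_1\Subset O_2\Subset U$, the same for $j=1,2$, with
\begin{equation}\label{sep}
|\pi_x\sigma(y)|\ge c\,\dist(x,y)\qquad(x\in M',\ y\in O_2).
\end{equation}

Let $A$ be $P$, $P'$ or one of their iterated commutators, and put $A_k=e^{-ikx_j}Ae^{ikx_j}$. The embedding $H^2_0(U)\subset L_2$ is Hilbert--Schmidt. Therefore, for $u\in C_c^\infty(U)$,
\[
A_ku(x)=\langle a_x,u\rangle,\qquad \int_M\|a_x\|^2_{H^{-2}(U)}\,dx\le C,
\]
where $a_x$ is a distribution in the variable $y\in U$. Let $a^l_x$ correspond in the same way to $[X_l,A]$, and let $b_x$ be the vector with components $a_x^l-X_la_x$, the derivative being taken in $y$. The definition of the commutator gives
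\begin{equation}\label{ker}
X(A_ku)(x)=\bigl\langle b_x+ik(\sigma(y)-\sigma(x))a_x,\,u\bigr\rangle .
\end{equation}
The fields $X_l$ span the tangent plane on $M'$, so $A_ku$ is locally in $H^1$ there. For almost every $x$ the left side of \eqref{ker} is thus a combination of $\partial_1\ff(x)$ and $\partial_2\ff(x)$. Applying $\pi_x$ we obtain the basic identity
\begin{equation}\label{basic}
ik\,\pi_x\sigma(y)\,a_x=-\pi_xb_x .
\end{equation}

It has three consequences. First, let $x$ stay at distance at least $\delta>0$ from a disc $O'\subset O_2$. By \eqref{sep} we may take the scalar product of \eqref{basic} with $\pi_x\sigma/|\pi_x\sigma|^2$ on $O'$. This expresses $ka_x$ through $a_x$ and the $a^l_x$, with the loss of one derivative in $y$. Iterating,
\begin{equation}\label{far}
\|A_ku\|_{L_2(\{\dist(x,O')\ge\delta\})}\le C_{m,\delta}\,k^{-m}\|u\|_{H^{m+2}},\qquad u\in C_c^\infty(O').
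\end{equation}
Second, for $x\in U$ we apply the left inverse of $\Lambda$. It follows that $k(y-x)a_x$ is a combination of the components of $b_x$, with coefficients smooth in $(x,y)$ and independent of $k$. In particular
\begin{equation}\label{near}
\int_U\|(y-x)a_x\|^2_{H^{-3}(U)}\,dx\le Ck^{-2}.
\end{equation}
Third, $k(\sigma(y)-\sigma(x))a_x$ is then also such a combination. By \eqref{ker}, so is each first derivative of $a_x$ in $x\in U$. Iterating again,
\begin{equation}\label{smooth}
\|A_ku\|_{H^m(U)}\le C_m\|u\|_{H^{m+2}},\qquad u\in C_c^\infty(U).
\end{equation}

\emph{Step 3: the multiplier is $0$ or $1$.} Take $\chi\in C_c^\infty(U)$ equal to $1$ on $O_2$, and put $\mu_k=P_k\chi$. By \eqref{smooth}, $\mu_k$ is bounded in every $C^m(U)$. For $u\in C_c^\infty(O_2)$ and $A=P$ we have
\[
P_ku(x)-\mu_k(x)u(x)=\langle a_x,(u-u(x))\chi\rangle .
\]
Use \eqref{near} for $x\in U$ and \eqref{far} for $x\notin U$. This gives
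\begin{equation}\label{mult}
\|P_ku-\mu_ku\|\le Ck^{-1}\|u\|_{C^4},\qquad u\in C_c^\infty(O_2).
\end{equation}

Apply \eqref{mult} to $u$ and to $\mu_ku$, with a fixed $u$ equal to $1$ on $O_1$. Since $P_k^2=P_k$, we get $\|\mu_k^2-\mu_k\|_{L_2(O_1)}\le C/k$. In view of the $C^1$ bound, there is $k_0$, independent of $F$, such that $\mu_k(x)$ lies within $1/4$ of $0$ or of $1$ for all $(x,k)\in O_1\times[k_0,\infty)$. This set is connected and $\mu_k(x)$ is continuous on it, so the same alternative holds throughout.

Exchanging $P$ and $P'$ replaces $\mu_k$ by $1-\mu_k$ on $O_2$. We may thus assume $|\mu_k|\le1/4$, and then $|\mu_k|\le2|\mu_k^2-\mu_k|$ on $O_1$. Now \eqref{mult} becomes
\begin{equation}\label{one}
\|P_ku\|\le Ck^{-1}\|u\|_{H^6},\qquad u\in C_c^\infty(O_1).
\end{equation}
For $k\le k_0$ this estimate is trivial.

\emph{Step 4: rapid decay.} Let $u\in C_c^\infty(O)$ and $g=P_ku$. Take $\chi_1\in C_c^\infty(O_1)$ with $0\le\chi_1\le1$ and $\chi_1=1$ near $\overline O$. From $g=P_kg$, \eqref{one} and \eqref{far},
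\[
\|g\|\le Ck^{-1}\|\chi_1g\|_{H^6}+O(k^{-\infty})
\le\tfrac12\|g\|+C_mk^{-m}\|\chi_1g\|_{H^{6m}}+O(k^{-\infty}).
\]
The second inequality is $Ct\le\frac12+C_mt^m$, applied to the Fourier transform with $t=k^{-1}(1+|\zeta|^2)^3$. The last norm is bounded by \eqref{smooth}.
\end{proof}

\begin{corollary}[two more modes]\label{two}
For $j=1,2$ there is a mode $f_{5+j}$ such that every invariant $F$ containing it satisfies $\dist(ue^{ikx_j},F)=O(k^{-\infty})$ for all $u\in C_c^\infty(O)$.
\end{corollary}

\begin{proof}
Let $(\phi_n)$ be an orthonormal basis of modes. If the assertion fails, each $\phi_n$ lies in an invariant space $F_n$ for which Proposition~\ref{dich} applies to the projection onto $F_n$ itself. Fix $u\ne0$. The coefficients $c_n$ of $ue^{ikx_j}$ then satisfy $\sup_n|c_n|=O(k^{-3})$. Since $\Delta^{-1}$ is Hilbert--Schmidt, $\sum|c_n|\le C\|\Delta(ue^{ikx_j})\|=O(k^2)$. Thus $\|u\|^2=\sum|c_n|^2\to0$, a contradiction.
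\end{proof}

\section{Controllability on a generic flat analytic disc}\label{generic}

\begin{thm}[controllability by seven modes]\label{main}
Every asymmetric flat analytic disc has modes $f_1,\dots,f_7$ such that, for all $\nu\ge0$ and $T>0$, the system \eqref{ns} is time-$T$ $L_2$-approximately controllable and solidly controllable in finite-dimensional projections.
\end{thm}

\begin{proof}
Take the modes of Proposition~\ref{geom} and Corollary~\ref{two}. By Proposition~\ref{crit} it suffices to prove $E=L_2$.

\emph{Step 1: forces produced by waves.} Call a unit vector $\xi$ \emph{available} if $\dist(ue^{ik\xi\cdot x},E)=O(k^{-\infty})$ for all $u\in C_c^\infty(O)$. By Proposition~\ref{rules}(i),(iii), the space $E$ is invariant and contains $f_6,f_7$. So both coordinate vectors are available.

For real $u\in C_c^\infty(O)$ put $w=k^{-1}\Delta(ue^{ik\xi\cdot x})$. Then
\begin{equation}\label{stress}
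Q(\operatorname{Re}w)+Q(\operatorname{Im}w)=\partial_\xi\partial_{\xi^\perp}(u^2)+k^{-2}\{u,\Delta u\}.
\end{equation}
To check this, rotate $\xi$ to $(1,0)$ and put $a=-k^2u-2ik\partial_1u+\Delta u$. The left side is $k^{-2}$ times the real part of
\[
\{ue^{ikx_1},ae^{-ikx_1}\}=\{u,a\}+ik\,\partial_2(ua).
\]

If $\xi$ is available, \eqref{stress} and Proposition~\ref{rules}(ii) give $\partial_\xi\partial_{\xi^\perp}(u^2)\in\CC$. Replacing $\xi$ by $\pm\xi^\perp$ reverses the sign, and every test function is a difference of two squares. Hence $\partial_1\partial_2u\in E$ for all $u\in C_c^\infty(O)$.

Now let $\xi_1\xi_2\ne0$. Expanding $\partial_1\partial_2(ue^{ik\xi\cdot x})\in E$, we see that $ue^{ik\xi\cdot x}$ equals $(k^{-1}u_1+k^{-2}u_2)e^{ik\xi\cdot x}$ modulo $E$, with $u_1,u_2\in C_c^\infty(O)$. By iteration $\xi$ is available. The two diagonal directions therefore give $(\partial_1^2-\partial_2^2)u\in E$.

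So every $h\perp E$ satisfies $\partial_1\partial_2h=(\partial_1^2-\partial_2^2)h=0$ in $O$. Its third derivatives vanish there, and it agrees on $O$ with an element of
\[
\mathcal P=\spn\{1,\ x_1,\ x_2,\ x_1^2+x_2^2\}.
\]
Consequently $E$ contains $\W=\{w\in C_c^\infty(O):w\perp\mathcal P\}$.

\emph{Step 2: all forces of zero mean in $O$.} Let $h\in L_2$ satisfy $\int hv\ge0$ for all $v\in\CC$. Then $h\perp E$, so $h=p\in\mathcal P$ on $O$. We show that $p$ is constant.

The field $X_p$ is an infinitesimal Euclidean motion. For $w\in\W$ and $\psi=\Delta^{-1}w$ we have $Q(w)\in\CC$, by Proposition~\ref{rules}(ii). Integration by parts (Rellich's identity) gives
\begin{equation}\label{rellich}
0\le\int_Mp\,\{\psi,\Delta\psi\}=\int_M(X_p\psi)\,\Delta\psi=\frac12\int_{\partial M}(X_p\cdot n)\,(\partial_n\psi)^2,
\end{equation}
where $n$ is the outer normal. If $g\in L_2(\partial M)$ is orthogonal to all these functions $\partial_n\psi$, its harmonic extension is orthogonal to $\W$ by Green's formula. The extension then lies in $\mathcal P$, first on $O$ and hence on $M$. Thus the closure of $\{\partial_n\psi:w\in\W\}$ has finite codimension in $L_2(\partial M)$, and so contains nonzero functions supported in any given arc.

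By \eqref{rellich}, $X_p\cdot n\ge0$ on $\partial M$. The total flux of $X_p$ is zero, so $X_p$ is tangent to $\partial M$ and generates isometries of $M$. By asymmetry $X_p=0$, and $p$ is constant. The Hahn--Banach theorem now shows that $\CC$, and hence $E$, contains
\[
\W_0=\Bigl\{a\in C_c^\infty(O):\int a=0\Bigr\}.
\]

\emph{Step 3: transport.} Let $a\in\W_0$ and $\psi=\Delta^{-1}a$. Then $Q(a),\Delta a\in\W_0$, so $e^{tB(a,\cdot)}$ preserves $E$. For every $b\in L_2$ the function $\{\Delta^{-1}b,a\}$ is supported in $O$ and has zero mean. Thus $B(a,\cdot)-X_\psi$ maps $L_2$ into $E$. By Duhamel's formula the unitary group $e^{tX_\psi}$ preserves $E$, and therefore $E^\perp$.

These fields $X_\psi$ span the tangent plane at each $x\in M$. Otherwise some directional derivative in $x$ of the Green function $G(x,y)$ would be constant for $y\in O\setminus\{x\}$. Being harmonic in $y$, it would be constant on $M\setminus\{x\}$, whereas it has a pole at $x$. Hence the group generated by the flows of the $X_\psi$ has open orbits and acts transitively on $M$.

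Every element of $E^\perp$ is constant on $O$, and this group preserves $E^\perp$. So every $h\in E^\perp$ is locally constant on $M$, hence constant. Since $h\perp f_1$ and $f_1>0$, we get $h=0$.
\end{proof}

To obtain Theorem~10.1 of \cite{AS}, add any eighth mode and apply the following lemma.

\begin{lem}[asymmetry is generic]
Give the harmonic functions $a$ any vector space topology at least as strong as the $C^1$ topology on the closed unit disc. Then the metric $e^a|dz|^2$ is asymmetric for all $a$ in an open dense set.
\end{lem}

\begin{proof}
Let $s$ be arc length on the boundary, $\ell$ its total length and $\kappa$ its geodesic curvature. In polar coordinates $ds=e^{a/2}d\varphi$ and $\kappa=e^{-a/2}(1+\frac12\partial_ra)$. Put
\[
\kappa_n=\int_0^\ell\kappa\,e^{-2\pi ins/\ell}ds,\qquad J(a)=\operatorname{Im}\bigl(\kappa_2^3\,\overline{\kappa_3}^{\,2}\bigr).
\]
The number $J(a)$ does not depend on the origin of $s$. A nontrivial isometry acts on $s$ by a nontrivial shift or by a reflection. In the first case $\kappa_2\kappa_3=0$. In the second, all $\kappa_n$ are real for a suitable origin. So $J(a)\ne0$ implies asymmetry.

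The function $J$ is continuous, and it is analytic along every line. It is not identically zero: for $a=\eps\operatorname{Re}(iz^2+z^3)$ we have $\kappa_2=\pi i\eps/2+O(\eps^2)$ and $\kappa_3=\pi\eps+O(\eps^2)$. Hence $\{J\ne0\}$ is open and dense.
\end{proof}

\begin{remark}
The seven modes depend on $M$, and the proof gives no bound on their eigenvalues. Theorem~\ref{main} makes no assertion about symmetric domains, such as the round disc. $\Box$
\end{remark}

\section{Steady directions and the sphere $\mathbb S^2$}\label{sphere}

Sections~\ref{defs} and~\ref{ext} apply without change to functions of zero mean on the round sphere. In either setting, let $a,b\in E\cap\V$ with $Q(a)=0$. Then $Q(ka\pm b/k)\to\pm B(a,b)$, and Proposition~\ref{rules}(ii) gives
\begin{equation}\label{steady}
B(a,b)\in E .
\end{equation}
Together with Proposition~\ref{crit}, this yields the saturation criterion of \cite[Section~6]{AS}. The next result is also from \cite{AS}. We keep their induction and shorten the bracket computation.

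\begin{thm}[controllability on the sphere]
On $\mathbb S^2$, let the controlled modes be three independent linear harmonics, a nonzero quadratic harmonic and a nonzero cubic harmonic. Then both conclusions of Theorem~\ref{main} hold, for all $\nu\ge0$ and $T>0$.
\end{thm}

\begin{proof}
Let $\mathcal H_n$ be the space of spherical harmonics of degree $n$. For $m\ne n$, the map $B$ on $\mathcal H_m\times\mathcal H_n$ is a nonzero multiple of the Poisson bracket. Brackets with $\mathcal H_1$ are infinitesimal rotations, which act irreducibly on $\mathcal H_n$. By \eqref{steady}, $E$ contains $\mathcal H_n$ as soon as it contains one nonzero element of it. In particular $E$ contains $\mathcal H_1,\mathcal H_2,\mathcal H_3$.

Put $z=x_1+ix_2$. The functions $x_3z$ and $z^n$ are complex harmonics of degrees $2$ and $n$, and
\[
\{x_3z,z^n\}=z\{x_3,z^n\}=\pm in\,z^{n+1}.
\]
So for $n\ge3$ the inclusion $\mathcal H_n\subset E$ implies $\mathcal H_{n+1}\subset E$. Proposition~\ref{crit} completes the proof.
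\end{proof}

\end{document}
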